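# On the Throughput Error of the Gradient Scheduling Algorithm: A Sharp Expansion for Finite Switches and Nondegenerate Smooth Utilities

Claude

*Autonomous unpublished manuscript*

A generalized switch serves $N$ permanently backlogged users. Its state is a finite irreducible Markov chain, and each state offers finitely many service rate vectors. Stolyar (2005) proved that under the gradient algorithm with averaging parameter $\beta$, the throughput vector $u^\beta$ tends, as $\beta\to0$, to the maximizer $u^*$ of a strictly concave utility function.

We determine the size of the error under one additional assumption: the utility has a negative definite Hessian at $u^*$, and its gradient has a quadratic Taylor remainder there. The proportional fair utility qualifies. We prove that $u^\beta=u^*+\sqrt\beta\,b+O(\beta\log(1/\beta))$, where $b$ is the stationary mean of a reflected Ornstein–Uhlenbeck process, and we give a necessary and sufficient condition for $b\neq0$. If $u^*$ is strictly complementary, the error is $O(\beta)$ and the utility loss is $O(\beta^2)$. Finite-time versions of the throughput bounds hold uniformly over bounded sets of initial states.

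Each of the orders $\sqrt\beta$, $\beta\log(1/\beta)$, and $\beta$ occurs for the proportional fair algorithm with two i.i.d. switch states, so the logarithm cannot be removed. Without the additional assumption, convergence can be arbitrarily slow.

*Subject classifications:* communications; queues: algorithms, diffusion models, optimization.

## 1. Introduction

We study the saturated scheduling model of Stolyar (2005), whose main application is the downlink of a wireless data system. The state $m(t)$ of a switch evolves as a finite Markov chain. In each time slot, the switch selects one of finitely many service rate vectors $\mu^m(k)$ for $N$ users who never run out of data. The achievable long-term throughput vectors form a polytope $V$, and the target is the solution $u^*$ of

$$\max\{H(u):u\in V\},\tag{1}$$

where $H$ is a strictly concave utility function.

The gradient algorithm keeps an exponentially weighted average $X(t)$ of past service and acts greedily with respect to it:

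$$k(t)\in\arg\max_k\nabla H(X(t))\cdot\mu^{m(t)}(k),\qquad X(t+1)=(1-\beta)X(t)+\beta\mu^{m(t)}(k(t)).\tag{2}$$

For $H(u)=\sum_i\log u_i$, this is the *proportional fair* (PF) algorithm.

The main theorem of Stolyar (2005) says that the expected throughput over long, late time intervals converges to $u^*$ as $\beta\to0$. It gives no rate. In practice $\beta$ stays positive, because $1/\beta$ is the time scale on which the algorithm adapts, so it matters what a given $\beta$ costs. We answer this question when $H$ has a nondegenerate second-order expansion at $u^*$ (Condition (C) in §5).

Let $F$ be the face of $V$ on which $\nabla H(u^*)\cdot v$ is maximal. Call $u^*$ *strictly complementary* if it lies in the relative interior of $F$.

**Property 1 (Expansion of the Throughput).** Under Condition (C), the stationary throughput satisfies
$$u^\beta=u^*+\sqrt\beta\,b+O(\beta\log(1/\beta)).$$
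The vector $b$ is nonzero exactly when a certain asymptotic variance $\sigma_1^2$, defined in §5, is positive. If $u^*$ is strictly complementary, then $u^\beta=u^*+O(\beta)$. Neither remainder can be improved in general.

The mechanism is as follows. Near $u^*$, the algorithm can steer $X(t)$ only along the tangent cone of $F$ at $u^*$. Where it can steer both ways, it cancels the random fluctuations. Where it cannot steer at all, the fluctuations average out. Where it can steer only one way, it corrects fluctuations of one sign and leaves the others, and this produces the term $\sqrt\beta\,b$. The next property makes this picture precise.

**Property 2 (Pathwise Approximation).** Under Condition (C), $X$ can be coupled with a stationary Ornstein–Uhlenbeck process $Y$, normally reflected in a polyhedral cone, so that with high probability
$$X(t)=u^*+\sqrt\beta\,Y(\beta t)+O\big(e^{-\beta t}+\beta\log(1/\beta)\big)$$
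throughout any time interval $[0,\beta^{-\chi}]$ with $\chi$ fixed.

Asymptotic optimality of the algorithm was also studied, through fluid limits, by Agrawal and Subramanian (2002) and Kushner and Whiting (2004). To our knowledge, the best quantitative result for fixed $\beta$ is due to Neely (2019). He allows general bounded rate sets, but assumes i.i.d. states and a globally Lipschitz gradient, which excludes PF. He bounds the utility loss over $n$ slots by $O(\beta+1/(\beta n))$. For strongly concave $H$ he obtains the same bound on the mean square error, which gives $\|u^\beta-u^*\|=O(\sqrt\beta)$.

In the finite model under Condition (C), we show that the long-run orders $\beta$ and $\sqrt\beta$ are attained precisely when $\sigma_1>0$, and we identify their coefficients. In all other cases the utility loss is $O(\beta^2\log^2(1/\beta))$. For weighted PF with almost any weights, it is $O(\beta^2)$.

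The bias of constant-stepsize stochastic approximation has been studied in other settings. It is $O(\beta)$ for smooth dynamics (Allmeier and Gast 2024). It can have order $\sqrt\beta$ when the mean operator is a nondifferentiable contraction (Zhang et al. 2024, Zhang and Xie 2026), and in that case those papers give an expansion with remainder $o(\sqrt\beta)$. These results do not cover (2), whose mean operator is discontinuous at $u^*$ unless $F$ is a single point. Reflected diffusion limits are known for projected stochastic approximation (Buche and Kushner 2002). Algorithm (2) contains no projection, and its reflection is created by the scheduling decisions.

Our proofs use several existing ideas. We localize the process with the attraction theorem of Stolyar (2005). We prove a state space collapse of the kind known for MaxWeight (Stolyar 2004) by estimating the drift of the distance to a cone, as in Maguluri and Srikant (2016). Combining a strong invariance principle with a Lipschitz reflection map is classical in queueing (Chen and Yao 2001). We use the invariance principle of Bashtova and Shashkin (2022), and a norm of the type used for polyhedral Skorokhod problems by Dupuis and Ishii (1991) and Krejčí and Vladimirov (2001).

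The contributions of this paper are the following.

- Under Condition (C), Stolyar's optimality theorem is strengthened to an expansion with a finite-time error bound and an exact criterion for the $\sqrt\beta$ term.
- Under the same condition, the averages $X(t)$ are approximated pathwise and in Wasserstein distance. The chain may be periodic, the noise may be degenerate, and ties may be broken arbitrarily.
- Examples show that the orders in $\beta$ are sharp, including the logarithm, and that Stolyar's hypotheses alone imply no rate.

Sections 2–6 give the notation, the model, the geometry of problem (1), and the algorithm. The main results are stated in §7. Section 8 introduces the limit process and states the basic lemmas. Property 2 is proved in §9. The lemmas are proved in §10, and the main results in §11. Section 12 discusses the assumptions.

## 2. Notation

We write $x\cdot y$ and $\|x\|$ for the Euclidean scalar product and norm. For random vectors $X$ and $Y$, $\mathcal W_2(X,Y)$ is the infimum of $(E\|X-Y\|^2)^{1/2}$ over all couplings. The symbol $\pi$ without a subscript is the usual constant.

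Throughout, $0<\beta\le1/2$ and $\ell=\log(1/\beta)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the system, on $H$, on the box $A$ of §6, and on parameters fixed in the statement at hand. They never depend on $\beta$, time, the initial state, or the tie-breaking rule. Our upper bounds are trivial for $\beta$ bounded away from $0$, so in the proofs we take $\beta$ small.

## 3. The Model

The switch state $m(t)$, $t=0,1,\dots$, is an irreducible Markov chain on a finite set $M$, with stationary probabilities $\pi_m$. In state $m$, a decision $k$ is taken from a finite set $K(m)$, and the users are served at rates $\mu^m(k)\in\mathbb R^N_+$. Each user has a positive rate under at least one pair $(m,k)$. We let $\bar\mu$ be the largest of all rates.

## 4. System Rate Region

Let $V_m$ be the convex hull of $\{\mu^m(k):k\in K(m)\}$. The rate region is the polytope
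$$V=\sum_m\pi_mV_m.$$

## 5. Optimization Problem for the Rate Allocation

As in Stolyar (2005), $H$ is of one of two types.

**Type (I).** $H$ is strictly concave and continuously differentiable on $\mathbb R^N_+$.

**Type (II).** $H(u)=\sum_iH_i(u_i)$, where each $H_i$ is strictly concave and continuously differentiable on $(0,\infty)$, and $H_i(0+)=-\infty$. The conventions $H_i'(0)=+\infty$ and $\infty\cdot0=0$ apply.

In both cases (1) has a unique solution $u^*$. The gradient is finite and continuous near $u^*$, and $u^*$ maximizes $p\cdot v$ over $V$, where $p=\nabla H(u^*)$. Our additional assumption is the following.

**Condition (C).** There is a symmetric positive definite matrix $Q$ such that
$$\nabla H(x)=p-Q(x-u^*)+O(\|x-u^*\|^2)\quad\text{as }x\to u^*\text{ in }\mathbb R^N_+.$$

This holds for weighted PF, for weighted $\alpha$-fair utilities with $\alpha>1$, and for $\sum_i\log(1+u_i)$. We put $\langle x,y\rangle=x\cdot Qy$ and $|x|=\langle x,x\rangle^{1/2}$. Unless stated otherwise, orthogonality, projections, and distances refer to this scalar product.

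Let $F_m=\arg\max_{v\in V_m}p\cdot v$, so that $F=\sum_m\pi_mF_m$. Fix $v_m\in V_m$ with $u^*=\sum_m\pi_mv_m$. Necessarily $v_m\in F_m$. Define
$$\xi_m=v_m-u^*,\qquad \mathcal D=\{\mu^m(k)-v_m:\ m\in M,\ k\in K(m),\ \mu^m(k)\in F_m\}.$$
We have $F-u^*=\sum_m\pi_m(F_m-v_m)$, and each summand contains $0$. Hence the finite set $\mathcal D$ generates the tangent cone $\mathcal T$ of $F$ at $u^*$. The dual cone is
$$\mathcal K=\{y:\langle y,w\rangle\ge0\text{ for all }w\in\mathcal D\}.$$

We use four subspaces:
$$L=\operatorname{span}\mathcal T,\qquad L_0=\mathcal T\cap(-\mathcal T),\qquad S=L_0^\perp,\qquad S_1=L\cap S.$$
The space is the orthogonal sum of $L_0$, $S_1$, and $L^\perp$. These correspond to two-way steering, one-way steering, and no steering. The cone $\mathcal K$ spans $S$. Strict complementarity is equivalent to $S_1=\{0\}$, and in that case $\mathcal K=S=L^\perp$.

Let $\Pi$ and $\Pi_1$ be the projections onto $S$ and $S_1$. Let $\Sigma$ be the limit of $n^{-1}\operatorname{Cov}\big(\sum_{t<n}\Pi\xi_{m(t)}\big)$, and put
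$$\sigma^2=\lim_{n\to\infty}\frac1nE\Big|\sum_{t<n}\Pi\xi_{m(t)}\Big|^2,\qquad \sigma_1^2=\lim_{n\to\infty}\frac1nE\Big|\sum_{t<n}\Pi_1\xi_{m(t)}\Big|^2.$$
For i.i.d. states, $\sigma_1^2=\sum_m\pi_m|\Pi_1\xi_m|^2$.

These quantities do not depend on the choice of the $v_m$. For another choice $v'_m$, the vectors $\pi_m(v'_m-v_m)$ lie in $\mathcal T$ and sum to zero, so they lie in $L_0$.

A standard dimension count shows that strict complementarity is the typical case.

**Proposition 1.** *Let $H(u)=\sum_i\omega_i\log u_i$. For Lebesgue almost every $\omega\in(0,\infty)^N$, $u^*$ is strictly complementary.*

**Proof.** Otherwise $u^*$ lies in a proper face $F_0$ of $F$, while $p$ is Euclidean-orthogonal to the directions of $F$. For fixed faces $F_0$ and $F$, the pair $(u^*,p)$ thus lies in an affine space of dimension $\dim F_0+N-\dim F\le N-1$. Since $\omega_i=p_iu_i^*$, the corresponding weights form a null set. There are finitely many pairs of faces. □

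## 6. Gradient Scheduling Algorithm

Fix $a\ge\bar\mu$ and let $A=[0,a]^N$. The algorithm is (2), started from $X(0)\in A$, so that $X(t)\in A$ for all $t$. The initial state may be random and ties may be broken in any way, provided no information about future switch states is used.

Let $D(t+1)=\mu^{m(t)}(k(t))$. For integers $1\le l_1\le l_2$, the average throughput is
$$U^\beta(l_1,l_2)=\frac1{l_2-l_1+1}\sum_{l=l_1}^{l_2}D(l).$$

A *stationary version* is such a process for which $(X(t),m(t),k(t))$ is stationary. One exists for every $\beta$: take a weak limit of time-averaged laws, using that $A$ is compact and that the arg max in (2) has a closed graph. For any stationary version we write $u^\beta=ED(1)=EX(0)$.

## 7. Convergence Rate of the Gradient Algorithm

The first result sharpens Theorem 1 of Stolyar (2005).

**Theorem 1.** *Suppose that Condition (C) holds. There is a vector $b\in\mathcal K\cap S_1$, depending only on the system and $H$, such that whenever $n=l_2-l_1+1\ge1/\beta$,*
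$$\big\|EU^\beta(l_1,l_2)-u^*-\sqrt\beta\,b\big\|\le C\Big(\beta\log\frac1\beta+\frac{e^{-\beta l_1}}{\beta n}\Big).\tag{3}$$
*Moreover:*

(i) *$b\ne0$ if and only if $\sigma_1>0$. Always $|b|\le\sigma_1/\sqrt2$. If $\dim S_1=1$, then $\mathcal K\cap S_1$ is a half-line and $|b|=\sigma_1/\sqrt\pi$.*

(ii) *If $u^*$ is strictly complementary, then $b=0$ and (3) holds with $\beta$ in place of $\beta\log(1/\beta)$.*

**Corollary 1.** *Under Condition (C), stationary versions satisfy the following as $\beta\to0$.*

| Case | $u^\beta-u^*$ | $H(u^*)-H(u^\beta)$ |
|---|---|---|
| $\sigma_1>0$ | $\sqrt\beta\,b+O(\beta\ell)$, with $b\ne0$ | $\frac12\beta\,b\cdot Qb+O(\beta^{3/2}\ell)$ |
| $\sigma_1=0$ | $O(\beta\ell)$ | $O(\beta^2\ell^2)$ |
| $u^*$ strictly complementary | $O(\beta)$ | $O(\beta^2)$ |

Theorem 1 is derived from an approximation of the law of $X(t)$, which sharpens Theorem 2 of Stolyar (2005).

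**Theorem 2.** *Suppose that Condition (C) holds, and let $Y$ be the stationary process defined in §8.1. Then $EY(0)=b$, $E|Y(0)|^2=\sigma^2/2$, and for all $t\ge0$,*
$$\mathcal W_2\big(X(t),\,u^*+\sqrt\beta\,Y(0)\big)\le C\Big(e^{-\beta t}+\beta\log\frac1\beta\Big).$$

The last result of this section shows that the orders in $\beta$ are sharp, and that Condition (C) cannot simply be dropped.

**Theorem 3.** *Each of the following occurs, for all stationary versions and all small $\beta$, in a system with two i.i.d. switch states.*

(a) *$H$ is the PF utility, $N=2$, and $u_1^\beta-u_1^*=\frac12\sqrt{\beta/\pi}+O(\beta\ell)$.*

(b) *$H$ is the PF utility, $N=2$, $u^*$ is strictly complementary, and $u_1^\beta-u_1^*\ge c\beta$.*

(c) *$H$ is the PF utility, $N=3$, $b=0$, and $u_3^\beta-u_3^*\ge c\beta\log(1/\beta)$.*

(d) *For any prescribed positive function $r(\beta)\to0$, there is a type (I) utility with $\|u^\beta-u^*\|/r(\beta)\to\infty$.*

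The proofs are in §11.

## 8. The Limit Process and Basic Properties of Trajectories

Condition (C) is assumed in §§8–10.

### 8.1. Reflected Ornstein–Uhlenbeck Process

Within $S$, the cone $\mathcal K$ has nonempty interior. Its inward normal cone $\mathcal N(y)$ at a point $y$ is generated by the vectors $\Pi w$ with $w\in\mathcal D$ and $\langle y,w\rangle=0$.

Let $W$ be a Brownian motion in $S$ with covariance $\Sigma$. Consider the equation
$$Y(t)=Y(0)-\int_0^tY(s)\,ds+W(t)+\int_0^t\nu(s)\,d\lambda(s),\qquad Y(t)\in\mathcal K.\tag{4}$$
Here $\lambda$ is continuous and nondecreasing, and $\nu(s)$ is a unit vector in $\mathcal N(Y(s))$ for $d\lambda$-almost every $s$. Tanaka (1979, §4) proved that a stochastic differential equation with Lipschitz coefficients and normal reflection in a convex domain has a pathwise unique strong solution. This applies to (4). If $S=\{0\}$, then $Y\equiv0$.

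**Lemma 1.** *Equation (4) has a unique stationary law. The stationary solution satisfies $E|Y(0)|^2=\sigma^2/2$ and*
$$P\Big\{\sup_{0\le t\le1}|Y(t)|^2>x\Big\}\le Ce^{-cx},\qquad x\ge0.$$
*The vector $b=EY(0)$ lies in $\mathcal K\cap S_1$ and satisfies Theorem 1(i).*

### 8.2. Trajectories Near the Optimal Point

Put $Z(t)=X(t)-u^*$ and $\zeta(t)=D(t+1)-v_{m(t)}$. Then
$$Z(t+1)=(1-\beta)Z(t)+\beta\xi_{m(t)}+\beta\zeta(t).\tag{5}$$
Let $G$ be the diameter of $A$. It bounds $|Z(t)|$, $|\xi_m|$, and $|\zeta(t)|$, and we have $|Z(t+1)-Z(t)|\le G\beta$. Let $R(t)$ be the distance from $Z(t)$ to $\mathcal K$, and define
$$\psi_m(z)=\min_{w\in F_m-v_m}\langle z,w\rangle\le0.$$

**Lemma 2 (Local Decisions).** *There are $\epsilon_0,C_0>0$ such that $|Z(t)|\le\epsilon_0$ implies*
$$\zeta(t)\in\mathcal D\qquad\text{and}\qquad\langle Z(t),\zeta(t)\rangle\le\psi_{m(t)}(Z(t))+C_0|Z(t)|^2.$$

**Lemma 3 (Localization).** *For each $\epsilon>0$ there is $T$ such that $P\{|Z(t)|>\epsilon\}\le Ce^{-c/\beta}$ for all $t\ge T/\beta$.*

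**Lemma 4 (State Space Collapse).** *There are $C_1,T>0$ such that for all $t\ge T/\beta$ and $x\ge0$,*
$$P\{R(t)>C_1|Z(t)|^2+\beta x\}\le Ce^{-cx}.$$

Lemmas 1–4 are proved in §10.

### 8.3. Gaussian Approximation of the Noise

For real $t\ge0$, let $\Xi(t)=\int_0^t\Pi\xi_{m(\lfloor s\rfloor)}\,ds$.

**Lemma 5.** *On an extension of the probability space there is a Brownian motion $B$ in $S$, with covariance $\Sigma$, such that for all $t\ge1$ and $x>0$,*
$$P\Big\{\sup_{s\le t}|\Xi(s)-B(s)|>C\log t+x\Big\}\le Ce^{-cx}.$$

**Proof.** Theorem 1 of Bashtova and Shashkin (2022) concerns a vector process made of i.i.d. cycles, the first of which starts at time $0$. It assumes that the cycle length and the largest displacement within a cycle have finite exponential moments. It concludes that the process, centered at its mean drift, can be coupled with a Brownian motion having its asymptotic covariance so that the displayed inequality holds.

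Apply this conditionally on $m(0)$, with cycles delimited by the returns to $m(0)$. The moment conditions hold because $M$ is finite. For every value of $m(0)$, the mean drift is zero and the asymptotic covariance is $\Sigma$. □

## 9. Uniform Approximation by the Limit Process

The following theorem is the precise form of Property 2, and the main step of the paper.

**Theorem 4.** *Suppose that Condition (C) holds, and fix $\chi\ge2$. For each $\beta$, the process $X$ can be coupled with a stationary solution $Y$ of (4) so that, with probability at least $1-C\beta^\chi$,*
$$\big|X(t)-u^*-\sqrt\beta\,Y(\beta t)\big|\le C(e^{-\beta t}+\beta\ell)\quad\text{for all integers }0\le t\le\beta^{-\chi}.$$

By Lemmas 2 and 4, the algorithm solves the reflection problem (4) approximately. We need a norm in which the errors of this approximation do not accumulate over time.

### 9.1. A Norm Adapted to the Reflection

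The next lemma is a form of the geometric fact behind the Lipschitz continuity of normal reflection in a polyhedron (Dupuis and Ishii 1991, Krejčí and Vladimirov 2001). We include a proof of the version we need. For a subspace $\Lambda$, we write $h_\Lambda$ for the projection of $h$ onto $\Lambda$.

**Lemma 6.** *Let $\mathcal G\subset S$ be finite. There are a finite family $\mathcal L$ of subspaces of $S$, weights $\omega_\Lambda$, and $\kappa>0$ such that the norm*
$$|h|_*=\max_{\Lambda\in\mathcal L}\omega_\Lambda|h_\Lambda|$$
*satisfies $|h|\le|h|_*\le\sqrt2|h|$ and has the following property. If $\Lambda$ attains the maximum at $h$, $g\in\mathcal G$, and $\langle h,g\rangle<\kappa|h|_*$, then $\langle h_\Lambda,g\rangle\le0$.*

**Proof.** We may assume that $\mathcal G$ is nonempty and consists of unit vectors. Let $\mathcal L$ consist of $S$ and all intersections of the hyperplanes $S\cap g^\perp$, $g\in\mathcal G$. Let $\gamma\in(0,1]$ be the smallest nonzero value of $|g_\Lambda|$ over $g\in\mathcal G$ and $\Lambda\in\mathcal L$.

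With $s=\dim S$, put $a_0=0$ and $a_j=\frac12(\gamma^2/3)^{s-j}$ for $1\le j\le s$. Then
$$\kappa=\min_{0\le j<s}\big(\gamma\sqrt{a_{j+1}-a_j}-\sqrt{a_j}\big)>0.$$
Set $\omega_\Lambda=(1-a_j)^{-1/2}$ when $\Lambda$ has codimension $j$ in $S$. The bounds on $|h|_*$ follow at once.

Suppose that $|h|_*=1$, that a subspace $\Lambda$ of codimension $j$ attains the maximum, and that $\langle h_\Lambda,g\rangle>0$. Then $g_\Lambda\ne0$, so $\Lambda'=\Lambda\cap g^\perp\in\mathcal L$ has codimension $j+1$. We have
$$|h|^2\le1,\qquad|h_\Lambda|^2=1-a_j,\qquad|h_{\Lambda'}|^2\le1-a_{j+1}.$$
Consequently $|h-h_\Lambda|\le\sqrt{a_j}$, and
$$\langle h_\Lambda,g\rangle^2=|g_\Lambda|^2\big(|h_\Lambda|^2-|h_{\Lambda'}|^2\big)\ge\gamma^2(a_{j+1}-a_j).$$
Thus $\langle h,g\rangle\ge\kappa$. This is the contrapositive of the stated property. □

### 9.2. Proof of Theorem 4

We use Lemma 6 with $\mathcal G=\{\pm\Pi w:w\in\mathcal D\}$.

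**The coupling.** Take $B$ from Lemma 5. Let $Y$ be the stationary solution of (4) driven by $W(t)=\sqrt\beta B(t/\beta)$, with $Y(0)$ independent of $B$. The process $y(t)=\sqrt\beta\,Y(\beta t)$ satisfies
$$dy=-\beta y\,dt+\beta\,dB+d\phi,\qquad\phi(t)=\sqrt\beta\int_0^{\beta t}\nu\,d\lambda.$$

Fix $\epsilon\le\min\{\epsilon_0,1/(2C_1),1\}$, to be reduced further below. Take $T$ large enough for Lemmas 3 and 4, and put $t_0=\lceil T/\beta\rceil$ and $t_1=\lfloor\beta^{-\chi}\rfloor$. By Lemmas 1, 3, 4, and 5 and a union bound, the following hold with probability at least $1-C\beta^\chi$:
$$|Z(j)|\le\epsilon,\quad R(j)\le C_1|Z(j)|^2+C\beta\ell\qquad\text{for integers }j\in[t_0,t_1],\tag{6}$$
$$|\Xi(t)-B(t)|\le C\ell,\quad|y(t)|^2\le C\beta\ell\qquad\text{for real }t\in[0,t_1].\tag{7}$$
The rest of the proof is deterministic on this event. The constants in (6)–(12) do not depend on $\epsilon$, although the required smallness of $\beta$ does. For $t\le t_0$ the assertion is trivial, because $e^{-\beta t}\ge e^{-T-1}$.

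**Removing the noise.** Let $z(t)$ be the linear interpolation of the sequence $\Pi Z(j)$. By (5),
$$dz=-\beta z(\lfloor t\rfloor)\,dt+\beta\,d\Xi+\beta\,\Pi\zeta(\lfloor t\rfloor)\,dt.$$
For $t\in[t_0,t_1]$, define
$$f(t)=\beta\int_{t_0}^te^{-\beta(t-s)}\Big[d(\Xi-B)(s)+\big(z(s)-z(\lfloor s\rfloor)\big)\,ds\Big].$$
Integration by parts and (7) give $|f(t)|\le C\beta\ell$. The function $h=z-y-f$ takes values in $S$, is continuous with bounded variation, and satisfies
$$dh=-\beta h\,dt+\beta\,\Pi\zeta(\lfloor t\rfloor)\,dt-d\phi.\tag{8}$$

**Bounding the error terms.** Let $j=\lfloor t\rfloor$. Since $\mathcal K\subset S$, we have $|Z(j)-\Pi Z(j)|\le R(j)$. Hence
$$|Z(j)-y(t)-h(t)|\le C_1|Z(j)|^2+C\beta\ell\le\tfrac12|Z(j)|+C\beta\ell.\tag{9}$$
Together with (6) and (7), this shows that $|h(t)|\le2\epsilon$ for small $\beta$, and that $|Z(j)|^2\le C(|h(t)|^2+\beta\ell)$. With $\delta(t)=\epsilon|h(t)|+\beta\ell$, we obtain
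$$|Z(j)|^2+R(j)+|Z(j)-y(t)-h(t)|\le C\delta(t).\tag{10}$$

Now consider the two pushing terms in (8). Lemma 2 gives $\zeta(j)\in\mathcal D$ and $\langle Z(j),\zeta(j)\rangle\le C_0|Z(j)|^2$. Also $\langle y(t),\zeta(j)\rangle\ge0$, because $y(t)\in\mathcal K$. By (10),
$$\langle h(t),\Pi\zeta(j)\rangle=\langle h(t),\zeta(j)\rangle\le C\delta(t).\tag{11}$$
Next, let $w\in\mathcal D$ satisfy $\langle y(t),w\rangle=0$. Since $\langle Z(j),w\rangle\ge-GR(j)$, (10) gives
$$\langle h(t),-\Pi w\rangle\le C\delta(t).\tag{12}$$

Let $C_*$ be a common constant for (11) and (12), and put $\tau(t)=t+\lambda(\beta t)$. We can rewrite (8) as
$$d\big(e^{\beta t}h(t)\big)=\theta(t)\,d\tau(t).$$
Here $\theta$ is bounded on $[t_0,t_1]$. For $d\tau$-almost every $t$, it is a nonnegative combination of vectors $g\in\mathcal G$ that satisfy $\langle h(t),g\rangle\le C_*\delta(t)$.

**Contraction.** Choose $\epsilon\le\kappa/(2C_*)$. On any interval where
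$$|h(t)|_*>2C_*\beta\ell/\kappa,\tag{13}$$
we have $C_*\delta(t)<\kappa|h(t)|_*$. By Lemma 6, $\langle h(t)_\Lambda,\theta(t)\rangle\le0$ for every maximizing $\Lambda$, for $d\tau$-almost every such $t$.

As a function of $\tau$, the vector $\tilde h=e^{\beta t}h$ is Lipschitz. So is $|\tilde h|_*^2$, which is the maximum of the finitely many functions $\omega_\Lambda^2|\tilde h_\Lambda|^2$. Almost everywhere, its derivative equals that of a maximizing term, which is $2\omega_\Lambda^2\langle\tilde h_\Lambda,\theta\rangle\le0$.

Thus $e^{\beta t}|h(t)|_*$ is nonincreasing on every interval where (13) holds. It follows that
$$|h(t)|_*\le\max\big\{e^{-\beta(t-t_0)}|h(t_0)|_*,\ 2C_*\beta\ell/\kappa\big\}\le C(e^{-\beta t}+\beta\ell).$$
Applying (10) at integer times completes the proof. □

## 10. Proofs of Lemmas 1–4

We first record two standard facts about the chain. Let
$$\Delta(s,n)=\sum_m\big|\#\{t\in[s,s+n):m(t)=m\}-n\pi_m\big|.$$
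By the Poisson equation, the partial sums of a centered function of a finite irreducible chain equal a martingale with bounded increments plus a bounded term. This and the Azuma–Hoeffding inequality give
$$P\Big\{\max_{j\le n}\Delta(s,j)>x\ \Big|\ m(0),\dots,m(s)\Big\}\le Ce^{-cx^2/n},\tag{14}$$
$$\Big|E\sum_{t=s}^{s+n-1}\xi_{m(t)}\Big|\le C.\tag{15}$$

**Proof of Lemma 1.** If $\nu\in\mathcal N(y)$, then $\nu\in S_1$, $\langle y,\nu\rangle=0$, and $\langle y',\nu\rangle\ge0$ for all $y'\in\mathcal K$. Hence two solutions driven by the same $W$ satisfy $|Y(t)-Y'(t)|\le e^{-t}|Y(0)-Y'(0)|$. Also, by Itô's formula,
$$d|Y|^2=(\sigma^2-2|Y|^2)\,dt+2\langle Y,dW\rangle.\tag{16}$$
The transition semigroup is therefore a contraction on laws with finite second moment, in the Wasserstein distance induced by $|\cdot|$. Its fixed point attracts every solution and is the unique stationary law.

Choose $\eta>0$ with $2\eta\sigma^2\le1$, and let $\varphi(t)=\exp(\eta|Y(t)|^2)$. By (16), the drift of $\varphi$ is at most
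$$\eta\varphi\,(\sigma^2-|Y|^2)\le C-\varphi.$$
So $E\varphi(t)$ is bounded for the solution started at $0$, and by Fatou's lemma $E\varphi(0)<\infty$ in stationarity. For the stationary solution, $\varphi(t)+C(1-t)$ is a nonnegative supermartingale on $[0,1]$. Its maximal inequality gives the tail bound.

Taking expectations in (16) gives $E|Y(0)|^2=\sigma^2/2$. Since $\langle\Pi_1Y,\nu\rangle=\langle Y,\nu\rangle=0$, the same computation gives $E|\Pi_1Y(0)|^2=\sigma_1^2/2$. The component of $Y$ in $L^\perp$ is an unreflected Ornstein–Uhlenbeck process, with mean zero. Hence $b=E\Pi_1Y(0)\in\mathcal K\cap S_1$ and $|b|\le\sigma_1/\sqrt2$.

Suppose that $b=0$. The nonnegative variables $\langle Y(0),w\rangle$, $w\in\mathcal D$, then have mean zero and so vanish almost surely. Thus $Y(0)\in L^\perp$, which forces $\sigma_1=0$.

Finally, $\mathcal K=(\mathcal K\cap S_1)+L^\perp$, and the cone $\mathcal K\cap S_1$ spans $S_1$ and contains no line. If $\dim S_1=1$, it is a half-line, and $|\Pi_1Y|$ is a scalar Ornstein–Uhlenbeck process reflected at zero. Its stationary law is that of the absolute value of a centered normal variable with variance $\sigma_1^2/2$. The mean of this law is $\sigma_1/\sqrt\pi$. □

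**Proof of Lemma 2.** Rate vectors outside $F_m$ are strictly suboptimal for $p$. They are finite in number, so by continuity of $\nabla H$ none is chosen when $X(t)$ is near $u^*$. Thus $\zeta(t)\in\mathcal D$.

For $w\in F_{m(t)}-v_{m(t)}$, we have $\nabla H(X(t))\cdot(\zeta(t)-w)\ge0$ and $p\cdot(\zeta(t)-w)=0$. Condition (C) now gives $\langle Z(t),\zeta(t)-w\rangle\le C_0|Z(t)|^2$. □

**Proof of Lemma 3.** Consider sequences of trajectories of (2) with $\beta\to0$ and $\beta\Delta(0,\lfloor t/\beta\rfloor)\to0$ uniformly on compact sets of $t$. A *fluid sample path* is a locally uniform limit $x(t)$ of $X(\lfloor t/\beta\rfloor)$ along such a sequence. Theorem 4 of Stolyar (2005) states that, for either type of utility, $x(t)\to u^*$ uniformly over fluid sample paths with $x(0)$ in a bounded set. Choose $T>0$ such that $|x(T)-u^*|\le\epsilon/2$ whenever $x(0)\in A$, and let $n=\lfloor T/\beta\rfloor$.

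We claim that for some $\eta>0$, every trajectory with
$$\beta\le\eta,\qquad X(0)\in A,\qquad\max_{j\le n}\Delta(0,j)\le\eta/\beta$$
satisfies $|Z(n)|\le\epsilon$. If not, take a sequence of counterexamples with $\eta\to0$. For each switch state, fix one path of the chain that starts there and has limiting frequencies $\pi_m$. Use these paths to continue the counterexamples beyond slot $n-1$. The scaled trajectories are asymptotically Lipschitz, so a subsequence converges to a fluid sample path. This path has $|x(T)-u^*|\ge\epsilon$, a contradiction.

Now apply the claim to the $n$ slots preceding $t$, and use (14). □

**Proof of Lemma 4.** Since $F$ is a polytope, there is $\rho>0$ such that every $w\in\mathcal T$ with $|w|\le\rho$ lies in $F-u^*$. Given $z$, let $q$ be its projection onto $\mathcal K$ and let $r=z-q$. Then $-r\in\mathcal T$ and $\langle r,q\rangle=0$. Testing with $w=-\rho r/|r|$, or with $w=0$ if $r=0$, gives
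$$\sum_m\pi_m\psi_m(z)=\min_{w\in F-u^*}\langle z,w\rangle\le-\rho|r|.\tag{17}$$
Put $C_1=4C_0/\rho$ and $J(t)=R(t)-C_1|Z(t)|^2$. Fix $\epsilon\le\epsilon_0$ with $\epsilon(1+2C_1G)\le\rho/4$.

*One block.* Suppose that $|Z(t)|\le\epsilon$ for $s\le t\le s+n$. Take $z=Z(s)$, so that $|r|=R(s)$, and write $\Delta=\Delta(s,n)$. Throughout the block,
$$|Z(t)-z|\le G\beta n,\qquad\big||Z(t)|^2-|z|^2\big|\le2\epsilon G\beta n.$$
Since $\langle q,\zeta(t)\rangle\ge0$, Lemma 2 yields
$$\langle r,\zeta(t)\rangle\le\langle z,\zeta(t)\rangle\le\psi_{m(t)}(z)+C_0|z|^2+C\beta n.$$
Let $\pi_{\min}=\min_m\pi_m$. State $m$ occurs at least $\pi_m(n-\Delta/\pi_{\min})$ times in $[s,s+n)$, and $\psi_m\le0$. By (17),
$$\sum_{t=s}^{s+n-1}\psi_{m(t)}(z)\le-\rho|r|\,(n-\Delta/\pi_{\min}).$$
We also have $|\sum_t\xi_{m(t)}|\le G\Delta$ and $|\langle r,Z(t)\rangle|\le\epsilon|r|$. Expanding $R(s+n)^2\le|r+Z(s+n)-z|^2$ and using (5), we obtain
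$$R(s+n)^2\le|r|^2+2\beta|r|\big[C_2\Delta-(\rho-\epsilon)n\big]+2\beta n\big[C_0|z|^2+C_3\beta n\big],$$
where $C_2$ and $C_3$ do not depend on $n$.

If $J(s)\ge4C_3\beta n/\rho$, the last bracket is at most $\rho|r|/4$. The inequality $\sqrt{|r|^2+2|r|x}\le|r|+x$ then gives
$$R(s+n)\le R(s)+\beta\big[C_2\Delta-(3\rho/4-\epsilon)n\big].$$
If instead $J(s)<4C_3\beta n/\rho$, then $J(s+n)\le C_4\beta n$ for a constant $C_4$. By the choice of $\epsilon$, in both cases
$$J(s+n)\le\max\big\{J(s)+\beta\,(C_2\Delta(s,n)-\rho n/2),\ C_4\beta n\big\}.\tag{18}$$

*Iteration.* By (14), we can fix $n$, independent of $\beta$, such that
$$C_2\,E[\Delta(s,n)\mid m(0),\dots,m(s)]\le\rho n/8.$$
Let $j_0=\lceil4G/(\rho n\beta)\rceil$, and define
$$I_0=0,\qquad I_j=\sum_{i=1}^j\big(C_2\Delta(t-in,n)-\rho n/4\big).$$
Suppose that $|Z|\le\epsilon$ throughout $[t-j_0n,t]$. Iterating (18), and using $J(t-j_0n)\le G\le\beta j_0\rho n/4$, we get
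$$J(t)\le C_4\beta n+\beta\max_{0\le j\le j_0}I_j.$$
The terms of $I_j$ are bounded and, taken in chronological order, have conditional means at most $-\rho n/8$. The Azuma–Hoeffding inequality gives $P\{I_j>x\}\le e^{-c(x+j)}$ for $x\ge0$. Summing over $j$ gives $P\{\max_jI_j>x\}\le Ce^{-cx}$.

For $T$ large and $t\ge T/\beta$, Lemma 3 and a union bound show that the supposition fails with probability at most $Ce^{-c/\beta}$. Because $J\le G$, only $x\le G/\beta$ needs to be considered. For such $x$, this probability is also bounded by $Ce^{-cx}$, with a smaller $c$. □

## 11. Proofs of Theorems 1–3

**Proof of Theorem 2.** The moments of $Y(0)$ are given by Lemma 1. For $t\le\beta^{-2}$, use Theorem 4 with $\chi=2$. Since $Z$ is bounded and $E|Y(0)|^4<\infty$, the exceptional event contributes $O(\beta^2)$ to $E|Z(t)-\sqrt\beta\,Y(\beta t)|^2$. For larger $t$, apply this result to the process restarted at time $t-\lfloor\beta^{-2}\rfloor$. □

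**Proof of Theorem 1.** Part (i) is in Lemma 1. Theorem 2 gives, for all $t\ge0$,
$$|EZ(t)-\sqrt\beta\,b|\le C(e^{-\beta t}+\beta\ell),\tag{19}$$
$$E|Z(t)|^2\le C(e^{-2\beta t}+\beta).\tag{20}$$
Summing the update rule in (2) yields
$$U^\beta(l_1,l_2)=\frac1n\sum_{t=l_1-1}^{l_2-1}X(t)+\frac{X(l_2)-X(l_1-1)}{\beta n}.\tag{21}$$
Taking expectations, and using (19) and $\beta n\ge1$, proves (3).

Now let $u^*$ be strictly complementary, so that $\mathcal K=S=L^\perp$ and $b=0$. By (21), it suffices to prove (19) with $\beta$ in place of $\beta\ell$. We may assume that $t\ge t_0=\lceil T/\beta\rceil$, with $T$ large. By Lemma 4 and (20),
$$E|Z(t)-\Pi Z(t)|=ER(t)\le C(e^{-\beta t}+\beta).$$
For the other component, (5) gives
$$E\Pi Z(t)=(1-\beta)^{t-t_0}E\Pi Z(t_0)+\beta\sum_{s=t_0}^{t-1}(1-\beta)^{t-1-s}\,\Pi E[\xi_{m(s)}+\zeta(s)].$$
The first term is $O(e^{-\beta t})$. The $\xi$ terms contribute $O(\beta)$, by (15) and summation by parts. Since $\Pi$ vanishes on $\mathcal D$, Lemmas 2 and 3 show that the $\zeta$ terms contribute $O(e^{-c/\beta})$. This proves (ii). □

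**Proof of Corollary 1.** The throughput estimates follow from Theorem 1 by letting $l_1\to\infty$. In stationarity $E\xi_{m(t)}=0$, so $u^\beta-u^*=E\zeta(t)$. Since $p\cdot w=0$ for $w\in\mathcal D$, Lemmas 2 and 3 give $p\cdot(u^\beta-u^*)=O(e^{-c/\beta})$. Integrating Condition (C) along a segment, we obtain
$$H(u^*)-H(u^\beta)=\tfrac12|u^\beta-u^*|^2+O\big(|u^\beta-u^*|^3+e^{-c/\beta}\big).$$
The utility estimates follow. □

**Proof of Theorem 3.** All processes below are stationary. The switch states are i.i.d., so $m(t),m(t+1),\dots$ are independent of $X(t)$.

*Part (a).* With probability $q\le1/2$, the only rate vector is $(1,0)$. Otherwise, both $(1,0)$ and $(0,1)$ are available. Then
$$F=V=\{u\in\mathbb R^2_+:u_1+u_2=1,\ u_1\ge q\},\qquad u^*=(\tfrac12,\tfrac12),\qquad Q=4I.$$
Take $q=1/2$. The cone $\mathcal T$ is the ray spanned by $(1,-1)$, and $\xi_m=\pm(\frac12,-\frac12)$. Thus $\dim S_1=1$ and $\sigma_1^2=2$. Theorem 1(i) gives $b=(1,-1)/(2\sqrt\pi)$, and Corollary 1 proves the claim.

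*Part (b).* Take $q=1/3$ in the same system. Now $u^*$ is strictly complementary and $\Pi\xi_m=0$, so $Y\equiv0$. Let $\Theta=X_1-X_2$. Theorem 2 gives $E\Theta^2=o(\beta)$.

We have $\Theta(t+1)=(1-\beta)\Theta(t)+\beta s(t)$ with $s(t)=\pm1$. When there is a choice, PF serves a user with the smaller average. In particular, $s=1$ whenever $\Theta<0$, so $\Theta\ge-\beta$ almost surely.

Stationarity of the mean gives
$$E\Theta=Es\ge\tfrac13+\tfrac23\big(2P\{\Theta<0\}-1\big).$$
Writing $\Theta^-=\max\{-\Theta,0\}$, we deduce that $\frac43E\Theta^-\le\beta(\frac13+E\Theta)$. Stationarity of the second moment gives
$$(2-\beta)E\Theta^2=2(1-\beta)E[\Theta s]+\beta.$$
Therefore
$$\tfrac12\beta+o(\beta)=-E[\Theta s]=\tfrac23E|\Theta|-\tfrac13E\Theta=\tfrac13E\Theta+\tfrac43E\Theta^-.$$
It follows that $E\Theta\ge\beta/2+o(\beta)$. Since $X_1+X_2=1$ almost surely, $u_1^\beta-\frac12\ge\beta/4+o(\beta)$.

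*Part (c).* State 1 has probability $1/4$ and offers $(2,0,1)$ and $(0,0,3)$. State 2 has probability $3/4$ and offers $(2,0,1)$ and $(0,2,1)$. Every rate vector has coordinate sum $3$. The choice $v_1=(2,0,1)$, $v_2=(\frac23,\frac43,1)$ achieves $(1,1,1)$, which is therefore $u^*$. Here $Q=I$, and
$$\mathcal T=\{w:w_1+w_2+w_3=0,\ w_3\ge0\},\qquad S=\{y:y_1=y_2\}.$$
Both $\xi_m$ are multiples of $(1,-1,0)$, so $\Pi\xi_m=0$ and $b=0$.

Almost surely, $Z_1+Z_2+Z_3=0$ and $Z_3\ge0$. Write $EZ_3=\beta x$. The vector $(0,0,3)$ is then used in a given slot with probability $\beta x/2$. By Lemma 4 and (20), $E|Z_1-Z_2|\le\sqrt2\,ER\le C\beta$. Since
$$X_3-X_1=\tfrac32Z_3+\tfrac12(Z_2-Z_1),$$
Markov's inequality shows that, for a constant $C'$,
$$P\{X_3(0)-X_1(0)\le\beta(3x+C')\}\ge\tfrac12.$$

Let $n=\lceil3x+C'\rceil+2$. Suppose that this event occurs and that $m(0)=\dots=m(n-1)=1$, which has probability at least $\frac124^{-n}$. In state 1, PF chooses $(2,0,1)$ only if $X_3-X_1\ge0$, and that choice lowers $X_3-X_1$ by at least $\beta$. It cannot be made $n$ times in a row, so $(0,0,3)$ is used in one of these slots. A union bound gives
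$$n\beta x/2\ge\tfrac124^{-n}.$$
As $x\le n$, we get $n^24^n\ge1/\beta$. Hence $n\ge c\ell$, and so $x\ge c\ell$ for small $\beta$, with a smaller $c$.

*Part (d).* Let $m(t)$ be uniform on $\{0,1\}$, with rate vectors $(0,m)$ and $(1,m)$. Writing $z=u-(\frac12,\frac12)$, take
$$H(u)=-g(z_1)-\frac{z_2^2}{1+z_1},$$
where $g$ is even, continuously differentiable, and strictly convex. This is a type (I) utility with $u^*=(\frac12,\frac12)$. Define $a_\beta$ by $g'(a_\beta)=\beta/4$, so that $a_\beta\to0$. Since $g'$ can be any odd increasing homeomorphism of $\mathbb R$, we can arrange that $a_\beta/(r(\beta)+\beta)\to\infty$.

User 1 is served whenever
$$\partial_1H(X)=-g'(Z_1)+Z_2^2/(1+Z_1)^2>0.$$
This holds if $Z_1<0$, so $Z_1\ge-\beta$ almost surely. It also holds if $|Z_2|>\sqrt\beta$ and $Z_1\le a_\beta$. In that case $Z_1$ increases by at least $\beta/4$, once $\beta$ is small. No step changes $Z_1$ by more than $\beta$. Hence, after $\lceil1/\beta\rceil$ consecutive slots with $|Z_2|>\sqrt\beta$, we have $Z_1\ge a_\beta-\beta$.

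The process $Z_2$ is a linear autoregression that does not depend on the decisions. By the functional central limit theorem, $Z_2(\lfloor\cdot/\beta\rfloor)/\sqrt\beta$ converges to a nondegenerate stationary Ornstein–Uhlenbeck process. Such a run of slots therefore has probability at least $c>0$ for small $\beta$. We conclude that $u_1^\beta-\frac12\ge c(a_\beta-\beta)-\beta$. □

## 12. Concluding Remarks

The analysis has three steps. The process is localized near $u^*$ (Lemma 3), confined to a thin neighborhood of a cone (Lemma 4), and then compared with a reflected diffusion (Theorem 4). We close with comments on the assumptions and on what remains open.

**Weaker Curvature.** In the proofs of Theorems 1, 2, and 4, the expansion in Condition (C) is used only in Lemma 2, through products $\langle z,w\rangle$ with $w\in L$. It therefore suffices that $Q$ be positive semidefinite, and positive definite on $L$. To see this, add to $Q$ the Euclidean projection onto the Euclidean orthogonal complement of $L$. This makes $Q$ positive definite and leaves those products unchanged.

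**Origin of the Logarithm.** In Theorem 3(c), the diffusion limit is identically zero, and the error comes from rare runs of one switch state. A run of length proportional to $\log(1/\beta)$ triggers a push that the scheduler cannot reverse, and whose effect persists for about $1/\beta$ slots. The logarithm is thus a property of the algorithm, and no better Gaussian coupling could remove it.

**Finite Structure of the Model.** Finiteness of the switch gives the polyhedral geometry used in Lemmas 2, 4, and 6. We make no claim for curved rate regions. The constants depend on the instance and are not explicit, since Lemma 3 rests on a compactness argument.

**Finer Terms.** We have not identified a coefficient of $\beta$ in the strictly complementary case. Nor have we characterized which systems with $\sigma_1=0$ exhibit the logarithm.
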